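\documentclass[reqno,12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\hh{\mathfrak{h}}
\def\bE{\mathbb{E}}
\def\bP{\mathbf{P}}
\def\bR{\mathbb{R}}
\def\RE{\operatorname{Re}}
\def\Var{\operatorname{Var}}

\begin{document}

\title[Identifiability in SPDEs With Arbitrary Noise]
{Identifiability of the Drift in Stochastic Parabolic Equations
with Arbitrary Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A drift parameter is to be recovered from one trajectory of a diagonalizable
stochastic parabolic equation on a fixed time interval. The Fourier
coefficients of the noise are independent copies of an arbitrary random
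process. Necessary and sufficient conditions for identifiability under every
such noise are found in terms of the eigenvalues of the operators, for both
known and unknown law of the noise. They differ from the condition for
fractional Brownian motion, which ceases to be sufficient even for
self-similar noise with the same covariance. For the heat equation with noise
of unknown law, the diffusivity is identifiable if and only if the dimension
is at least four. An estimator that uses no information about the noise is
constructed; for lower-order parameters of differential operators it is
asymptotically minimax, with the exact constant.
\end{abstract}

\keywords{Hellinger distance, non-Gaussian noise, parameter estimation,
singular measures, stochastic evolution equations.}
\subjclass[2020]{Primary 60H15; Secondary 60G30, 62F12}

\maketitle

\section{Introduction}

A parameter can be recovered without error from a single observation only if
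different values of the parameter produce mutually singular distributions.
For a non-degenerate finite-dimensional diffusion on a finite time interval,
a parameter in the drift does not have this property. For a stochastic partial
differential equation it often does, because every Fourier coefficient of the
solution brings new information. This was discovered by Huebner, Khasminskii,
and Rozovskii \cite{HKR}, and the exact condition for space-time white noise
was found by Huebner and Rozovskii \cite{HR}; see \cite{Survey} for the
subsequent development.

The standard model is the equation
\begin{equation}
\label{eq}
u(t)+\int_0^t(\mathcal{A}_0+\theta\mathcal{A}_1)u(s)\,ds
=\sum_{j\geq1}w_j(t)h_j,\qquad 0<t<T,
\end{equation}
where $\{h_j\}$ is an orthonormal basis of a Hilbert space,
$\mathcal{A}_0h_j=\rho_jh_j$, $\mathcal{A}_1h_j=\nu_jh_j$, and the $w_j$ are
independent copies of a process $w$. Write
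$\mu_j(\theta)=\rho_j+\theta\nu_j$. We let $\theta$ range over a compact
interval $\Theta$, fix $\theta_*\in\Theta$, put $\lambda_j=\mu_j(\theta_*)$,
and assume throughout that the equation is uniformly parabolic: for some
$A\geq1$ and all $\theta\in\Theta$,
\begin{equation}
\label{parab}
0<\lambda_1\leq\lambda_2\leq\dots\to\infty,\qquad
A^{-1}\lambda_j\leq\mu_j(\theta)\leq A\lambda_j .
\end{equation}

Cialenco, Lototsky, and Posp\'{\i}\v{s}il \cite{CLP} proved that, when $w$ is
a fractional Brownian motion with Hurst parameter $H\geq1/2$, the maximum
likelihood estimator of $\theta$ is consistent if and only if
\begin{equation}
\label{CLP}
\sum_j\nu_j^2/\lambda_j=\infty .
\end{equation}
They pointed out that this condition does not involve $H$, although the
estimator does, and asked what to do when $H$ is unknown. One is led to ask
whether identifiability is a property of the operators alone, and how much must
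be known about the noise to make use of it.

The objective of this paper is to answer these questions for an arbitrary
process $w$ with integrable, non-zero trajectories. Nothing is assumed about
its moments, regularity, or dependence in time. Let $\Pi$ be the law of $w$
and $\bP_{\theta,\Pi}$ the law of the solution. We say that $\theta$ is
\emph{identifiable under every known noise} if
$\bP_{\theta,\Pi}\perp\bP_{\theta',\Pi}$ for all $\theta\neq\theta'$ and all
$\Pi$, and \emph{identifiable under unknown noise} if
$\bP_{\theta,\Pi}\perp\bP_{\theta',\Pi'}$ for all $\theta\neq\theta'$ and all
$\Pi,\Pi'$. Our main result is as follows.

\begin{theorem}
\label{main}
{\rm (a)} The parameter is identifiable under every known noise if and only if
\begin{equation}
\label{known}
\sum_j\nu_j^2/\lambda_j^2=\infty .
\end{equation}
For every $H\in(0,1)$ there is a process $w$, with stationary increments and
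the covariance of fractional Brownian motion, such that the measures
$\bP_{\theta,\Pi}$, $\theta\in\Theta$, are equivalent for every equation that
violates \eqref{known}.

{\rm (b)} The parameter fails to be identifiable under unknown noise if and only
if there is a number $c$ such that $\sum_j(\nu_j/\lambda_j-c)^2<\infty$ and
either $c=0$ or
\begin{equation}
\label{twothirds}
\sum_j(j\lambda_j)^{-2/3}<\infty .
\end{equation}
In that case there are a continuous process $w$ and numbers $\sigma(\theta)>0$
such that the solutions with parameter $\theta$ and noise $\sigma(\theta)w$,
$\theta\in\Theta$, all have equivalent laws.
\end{theorem}

Suppose that $\mathcal{A}_0+\theta\mathcal{A}_1$ and $\mathcal{A}_1$ are
elliptic of orders $2m$ and $m_1$ in dimension $d$. Then \eqref{CLP} is the
order condition $m_1\geq m-d/2$ of \cite{HR}, while \eqref{known} becomes
$$
m_1\geq 2m-d/2,
$$
and \eqref{twothirds} becomes $d<4m$. Whenever $m_1<2m-d/2$, the parameter can
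be hidden by a self-similar process with stationary increments and finite
moments of all orders (Theorem \ref{th:fbm}). Thus the principle that, for a
given covariance, Gaussian noise is the least favorable one (see \cite{PSQ})
fails here to the point of destroying consistency.

On the positive side, Section \ref{sec:est} gives an explicit estimator that
involves neither stochastic integrals nor any characteristic of the noise. When
$\nu_j/\lambda_j\to0$, it is consistent for every noise under condition
\eqref{known}, which cannot be weakened. It also recovers the diffusivity of
the heat equation in dimension $d\geq4$.

The earlier results known to us concern particular classes of noise.
Equivalence of the laws of linear equations was studied by Peszat \cite{Peszat}
and Pasemann and Rei\ss{} \cite{PR} for Wiener noise, and by Kania \cite{Kania}
for L\'evy noise. K\v{r}\'{\i}\v{z} \cite{Kriz} gave a minimum-contrast
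estimator for fractional noise, and \v{C}oupek, K\v{r}\'{\i}\v{z}, and
Maslowski \cite{CKM} treated ordinary equations with Rosenblatt noise. The
inequality $m_1\geq2m-d/2$ appears, for a different reason, in the work of
Piterbarg and Rozovskii \cite{PiR} on discrete sampling with white noise. The
closest relative of part (a) is the theorem of Shepp \cite{Shepp} that an
i.i.d.\ sequence with any distribution is singular to its translate by a
sequence outside $\ell_2$. Condition \eqref{twothirds} has a different origin:
it comes from the convergence of the logarithmic integral of a bounded analytic
function.

\section{Stochastic Parabolic Equations with Arbitrary Noise}

In this section we define the solution and reduce the problem to the action of
a family of convolution operators on the law of the noise. We write
$\|\cdot\|$ for the norm in $L_1(0,T)$ and $Jw(t)=\int_0^tw(s)ds$. The image of
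a measure $\Pi$ under a map $S$ is $S\Pi$; in particular, $\kappa\Pi$ is the
law of $\kappa w$. The value of the constant $C$ can change from line to line.

\begin{definition}
A {\tt noise} is a Borel probability measure $\Pi$ on $L_1(0,T)$ with
$\Pi(\{0\})=0$. The {\tt solution} of \eqref{eq} is the sequence of Fourier
coefficients $u_j=(I+\mu_j(\theta)J)^{-1}w_j$, so that
$$
\bP_{\theta,\Pi}=\bigotimes_{j\geq1}(I+\mu_j(\theta)J)^{-1}\Pi .
$$
\end{definition}

For $\mu,\mu'>0$ define
\begin{align}
K_\mu w(t)&=\mu\int_0^te^{-\mu(t-s)}w(s)\,ds,\notag\\
M_{\mu,\mu'}&=(I+\mu'J)(I+\mu J)^{-1}=I+(\mu'/\mu-1)K_\mu,\label{M}\\
R_{\mu,\mu'}&=(\mu/\mu')M_{\mu,\mu'}.\notag
\end{align}
These operators act on $L_1(0,\infty)$ as well and commute with restriction to
$(0,T)$. They multiply the Laplace transform by their \emph{symbols}
$$
\frac{\mu}{s+\mu},\qquad\frac{s+\mu'}{s+\mu},\qquad\frac{1+s/\mu'}{1+s/\mu},
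$$
respectively. The operator $K_\mu$ is a contraction, and $K_\mu w\to w$ as
$\mu\to\infty$. Applying the bijection $I+\mu_j(\theta')J$ to the $j$th
coordinate transforms the pair $\bP_{\theta,\Pi}$, $\bP_{\theta',\Pi'}$ into
\begin{equation}
\label{reduce}
\bigotimes_jM_{\mu_j(\theta),\mu_j(\theta')}\Pi,\qquad\bigotimes_j\Pi' .
\end{equation}

Let $\hh$ be the Hellinger distance,
$\hh^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates $\sup_E|P(E)-Q(E)|$, does
not increase under measurable maps, and its square is jointly convex and
subadditive over products. By Kakutani's theorem \cite{Kakutani}, the products
$\bigotimes P_j$ and $\bigotimes Q_j$ are singular if
$\sum\hh^2(P_j,Q_j)=\infty$, and equivalent if the series converges and
$P_j\sim Q_j$ for all $j$.

Put $x_j=\nu_j/\lambda_j$. Then
$\mu_j(\theta)/\lambda_j=1+(\theta-\theta_*)x_j$, and the $x_j$ are bounded by
\eqref{parab}. Let $n(r)=\#\{j:\lambda_j\leq r\}$. Since $n^{1/3}$ is comparable
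to $\sum_{j\leq n}j^{-2/3}$, a change in the order of summation shows that, for
each $b>0$, condition \eqref{twothirds} is equivalent to
\begin{equation}
\label{dyadic}
\sum_{k\geq0}n(b2^k)^{1/3}\,2^{-2k/3}<\infty .
\end{equation}
The terms in \eqref{twothirds} decrease. Hence, if the series converges, then
$j(j\lambda_j)^{-2/3}\leq C$, so that
$\lambda_j^{-2}\leq C^2(j\lambda_j)^{-2/3}$ and
\begin{equation}
\label{HS}
\sum_j\lambda_j^{-2}<\infty .
\end{equation}
The converse is false: for $\lambda_j=\sqrt j\,\log^b(j+1)$, \eqref{HS} holds
when $b>1/2$, and \eqref{twothirds} only when $b>3/2$.

\begin{example}
Let $\boldsymbol{\Delta}$ be the Dirichlet Laplacian in a smooth bounded domain
in $\bR^d$; its eigenvalues are of order $j^{2/d}$. Let $W=\sum_jw_jh_j$.

(a) Consider $du=(\boldsymbol{\Delta}u+\theta u)dt+dW$, with $\Theta$ below the
first eigenvalue of $-\boldsymbol{\Delta}$. Condition \eqref{CLP} means
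$d\geq2$. By Theorem \ref{main}, $\theta$ is identifiable under every known
noise, or under unknown noise, if and only if $d\geq4$.

(b) Consider $du=\theta\boldsymbol{\Delta}u\,dt+\sigma dW$, with
$\Theta\subset(0,\infty)$. Here $x_j=1/\theta_*$. If $\sigma$ and $\Pi$ are
known, then $\theta$ is identifiable in every dimension. If $d\geq4$, it is
identifiable with both unknown. If $d\leq3$, there is a noise for which all
pairs $(\theta,\sigma)$ with the same ratio $\sigma/\theta$ give equivalent laws.
\end{example}

\section{Singularity of the Measures}

The idea of this section is that a measure that is almost invariant under a map
is also almost invariant under many iterates of the map. We show that the
iterates of $M_{\mu,\mu'}$ move every non-zero function too far for this to
happen.

\begin{theorem}
\label{th:sing}
Let $\mu_j,\mu_j'\in[\lambda_j/A,A\lambda_j]$, and suppose that the measures
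$\bigotimes_jM_{\mu_j,\mu_j'}\Pi$ and $\bigotimes_j\Pi'$ are not singular. Then
there is $\kappa>0$ such that
$$
\Pi'=\kappa\Pi,\qquad\sum_j(\mu_j'/\mu_j-\kappa)^2<\infty .
$$
If $\kappa\neq1$, then \eqref{twothirds} holds.
\end{theorem}

\begin{proof}
\emph{Step 1: the number $\kappa$.} No noise satisfies $\kappa\Pi=\Pi$ with
$0<\kappa\neq1$, because the law of $\log\|w\|$ cannot be invariant under a
non-zero shift. Write $\kappa_j=\mu_j'/\mu_j$ and $M_j=M_{\mu_j,\mu_j'}$. By
assumption, $\sum\hh^2(M_j\Pi,\Pi')<\infty$. If $\kappa_j\to\kappa$ along a
subsequence, then $M_jw\to\kappa w$ by \eqref{M}, and so $\Pi'=\kappa\Pi$. This
determines $\kappa$, and therefore the whole sequence converges. Exchanging the
two equations if necessary, we assume $\kappa\geq1$. Put
$$
S_j=\kappa^{-1}M_j,\qquad\hh_j=\hh(S_j\Pi,\Pi),\qquad
\delta_j=\kappa_j/\kappa-1\to0 .
$$
Then $\sum\hh_j^2<\infty$, and by the triangle inequality
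\begin{equation}
\label{iter}
\hh(S_j^n\Pi,\Pi)\leq n\hh_j,\qquad n\geq0 .
\end{equation}

\emph{Step 2: the case $\kappa=1$.} It is enough to show that
$|\delta_j|\leq C\hh_j$ for large $j$. Otherwise $\hh_j/|\delta_j|\to0$ along a
subsequence on which $\delta_j$ has a constant sign. Take
$n=\lfloor1/|\delta_j|\rfloor$. Since $S_j=I+\delta_jK_{\mu_j}$,
$$
\|S_j^nw-(1+\delta_j)^nw\|
\leq n|\delta_j|(1+|\delta_j|)^{n-1}\|K_{\mu_j}w-w\|\to0 .
$$
Thus $S_j^nw\to e^{\pm1}w$ for every $w$, and \eqref{iter} gives
$e^{\pm1}\Pi=\Pi$, a contradiction.

\emph{Step 3: $\kappa>1$ implies \eqref{twothirds}.} Let
$F_w(s)=\int_0^Te^{-st}w(t)dt$. For $b\in[1,2]$ put
$$
s_k=2^kb,\qquad\ell_k(w)=s_k^{-1}\log|F_w(s_k)|,\qquad d_k=\ell_{k+1}-\ell_k .
$$
By Lemma \ref{lmA1} in the appendix and Fubini's theorem, we can fix $b$ so that
$\sum_k|d_k(w)|<\infty$ and $\lim_k\ell_k(w)>-T$ for $\Pi$-almost every $w$.
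Hence there are $\eta>0$, $k_0$, and a set $E$ with $\Pi(E)\geq0.9$ on which
$\sum_k|d_k|$ is bounded and
\begin{equation}
\label{lowerF}
|F_w(s_k)|\geq e^{-(T-\eta)s_k}\|w\|,\qquad k\geq k_0 .
\end{equation}
The numbers $e_k=\int_E|d_k|\,d\Pi$ are summable, and the sets
$E_k=E\cap\{|d_k|\leq10e_k\}$ satisfy $\Pi(E_k)\geq0.8$.

Let $k$ be large and let $j$ be an index with $s_k\leq\mu_j<s_{k+1}$. With a
small constant $\varepsilon>0$, take
$$
n=\big\lfloor\min\{1/(10\hh_j),\ \varepsilon s_k\}\big\rfloor .
$$
By \eqref{iter}, $\Pi\{w:S_j^nw\in E_k\}\geq0.7$. So there is $w\in E_k$ with
$S_j^nw\in E_k$, and for this function
\begin{equation}
\label{both}
|d_k(S_j^nw)-d_k(w)|\leq20e_k .
\end{equation}

Let $m_j$ be the symbol of $S_j$. Uniformly in $j$, the norm of $S_j$ in
$L_1(0,\infty)$ is at most $C$ and $m_j(s)\geq1/C$ for $s>0$. Extend $w$ by
zero. The Laplace transform of $S_j^nw$ over $(0,\infty)$ is $m_j^nF_w$, and the
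part of it over $(T,\infty)$ is at most $C^ne^{-sT}\|w\|$. By \eqref{lowerF}, for
$s\in\{s_k,s_{k+1}\}$,
$$
\left|\frac{F_{S_j^nw}(s)}{m_j(s)^nF_w(s)}-1\right|
\leq C^{2n}e^{-\eta s}\leq\frac12,
$$
provided that $\varepsilon$ is small and $k$ is large. Consequently,
$$
d_k(S_j^nw)-d_k(w)
=\frac{n}{2s_k}\big(\log m_j(2s_k)-2\log m_j(s_k)\big)+O(2^{-k}).
$$
The expression in parentheses equals
$\varphi(y)-\varphi(y/\kappa_j)-\log(1+\delta_j)$, where
$y=s_k/\mu_j\in(1/2,1]$ and $\varphi(y)=2\log(1+y)-\log(1+2y)$. The function
$\varphi$ is strictly increasing and $\kappa_j\to\kappa>1$, so this expression
is bounded below by a positive constant. Now \eqref{both} gives
$(n+1)/s_k\leq C(e_k+2^{-k})$. The right-hand side tends to zero, so for large
$k$ the minimum in the definition of $n$ is the first of the two numbers, and
\begin{equation}
\label{hlower}
\frac{1}{\hh_j}\leq C2^k(e_k+2^{-k}),\qquad s_k\leq\mu_j<s_{k+1}.
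\end{equation}

Let $N_k$ be the number of these indices $j$, and $t_k$ the sum of $\hh_j^2$ over
them. By \eqref{hlower}, $N_k\leq Ct_k4^k(e_k+2^{-k})^2$. The inequality between
the geometric and arithmetic means yields
$$
N_k^{1/3}2^{-2k/3}\leq C(t_k+e_k+2^{-k}),
$$
which is summable. Since $n(s_k/A)^{1/3}\leq C+\sum_{i\leq k}N_i^{1/3}$, we
obtain \eqref{dyadic}.

\emph{Step 4: $\kappa>1$ implies $\sum\delta_j^2<\infty$.} By Step 3 and
\eqref{HS}, it is enough to show that $|\delta_j|\leq C(\hh_j+1/\mu_j)$ for large
$j$. We have $S_j=(1+\delta_j)R_j$, where
$$
R_j=\kappa_j^{-1}I+(1-\kappa_j^{-1})K_{\mu_j}
$$
is, for large $j$, convolution with a probability measure on $[0,\infty)$ of mean
at most $1/\mu_j$. Suppose $(\hh_j+1/\mu_j)/|\delta_j|\to0$ along a subsequence
on which $\delta_j$ has a constant sign, and take
$n=\lfloor1/|\delta_j|\rfloor$. Then $R_j^n$ is convolution with a probability
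measure whose mean tends to zero. Translation is continuous in $L_1$, so
$S_j^nw\to e^{\pm1}w$, and we get the same contradiction as in Step 2.
\end{proof}

\begin{remark}
\label{rm:flat}
Suppose that $\log|F_w(s)|/\log s$ is bounded in probability as $s\to\infty$.
Then $e_k$ can be replaced by $Ck2^{-k}$ in Step 3, and $\kappa\neq1$ forces
$\sum_j\log^{-2}(2+\lambda_j)<\infty$. This never holds for elliptic operators.
So a noise can hide the diffusivity only if it is infinitely flat at the origin,
in the sense that the above bound fails. Lower-order parameters, as we show
next, can be hidden by rough noise.
\end{remark}

\section{Equivalence of the Measures}

We construct two kinds of noise whose laws are almost invariant under the
operators \eqref{M}. The first is a fractional Brownian motion with a random
spectral density.

Fix $H\in(0,1)$ and $\gamma>0$ with $p:=|1-2H|+\gamma^2<1$. Let $B$ be a Brownian
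motion and $O$ a centered Gaussian process on $\bR$ with covariance
$e^{-|x-x'|}$. Let $X$ be one of the processes
$$
X^{(1)}(x)=\gamma B(x^+)-\tfrac12\gamma^2x^+,\qquad X^{(2)}(x)=O(x)-\tfrac12 .
$$
In both cases $\sup_x(|X(x)|-\gamma^2|x|)<\infty$ with probability one, and
\begin{equation}
\label{Xmom}
\bE e^{X(x)}=1,\qquad\bE e^{X(x)-X(x')}\leq Ce^{\gamma^2|x-x'|}.
\end{equation}
Let $Z$ be a complex Gaussian white noise on $\bR$ with
$Z(-d\omega)=\overline{Z(d\omega)}$, independent of $X$. Define
\begin{equation}
\label{spec}
w(t)=\int_{\bR}\frac{e^{i\omega t}-1}{i\omega}\sqrt{f(\omega)}\,Z(d\omega),
\qquad f(\omega)=c_H|\omega|^{1-2H}e^{X(\log|\omega|)},
\end{equation}
where $c_H$ is such that $X=0$ gives the standard fractional Brownian motion.
Denote the two resulting laws by $\Pi^{(1)}$ and $\Pi^{(2)}$.

Given $X$, the process $w$ is centered Gaussian with stationary increments; it is
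non-zero, and continuous by Kolmogorov's criterion. By \eqref{Xmom}, its
unconditional covariance is $\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. Under
$\Pi^{(2)}$ it is $H$-self-similar, because $X^{(2)}$ is stationary, and it has
moments of all orders by Minkowski's inequality.

\begin{theorem}
\label{th:fbm}
Let $A^{-2}\leq\mu'/\mu\leq A^2$, $\delta=|\log(\mu'/\mu)|$, and
$M=M_{\mu,\mu'}$. Then $M\Pi^{(i)}\sim\Pi^{(i)}$ for $i=1,2$, and, with $C$
independent of $\mu,\mu'$,
$$
\hh^2(M\Pi^{(1)},\Pi^{(1)})\leq C\delta^2,\qquad
\hh^2(M\Pi^{(2)},\Pi^{(2)})\leq C\delta^2\log(2+\mu).
$$
Consequently, the measures $\bP_{\theta,\Pi^{(1)}}$, $\theta\in\Theta$, are
equivalent if $\sum x_j^2<\infty$, and the measures $\bP_{\theta,\Pi^{(2)}}$ are
equivalent if $\sum x_j^2\log(2+\lambda_j)<\infty$.
\end{theorem}

\begin{proof}
We show that $M$ acts almost as a deterministic shift of $X$. Let $m$ be the
symbol of $M$, let $\chi(x)=\min(x^+,1)$, and put
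$$
q(x)=2\chi(x)\log|m(ie^x)|
=\chi(x)\int_{\log\mu}^{\log\mu'}\frac{2\,dy}{1+e^{2(x-y)}} .
$$
Then $q(x)=0$ for $x\leq0$, and
$$
|q|\leq2\delta,\qquad\int(q')^2dx\leq C\delta^2,\qquad
\int q^2dx\leq C\delta^2\log(2+\mu).
$$
The squared Cameron--Martin norm of $q$ is a constant multiple of $\int(q')^2$
for $X^{(1)}$, and of $\int((q')^2+q^2)$ for $X^{(2)}$. Hence $X+q$ and $X$ have
equivalent laws, whose Hellinger distance satisfies the bound in the theorem.

Let $\Gamma_X$ be the conditional law of $w$ given $X$. It remains to compare
$M\Gamma_X$ with $\Gamma_{X+q}$. Fix $X$ and put
$$
y(t)=\int\frac{e^{i\omega t}}{\mu+i\omega}\sqrt{f(\omega)}\,Z(d\omega).
$$
Then $(I+\mu J)^{-1}w=y(t)-e^{-\mu t}y(0)$, and therefore
$$
Mw(t)=\int\frac{e^{i\omega t}-1}{i\omega}\,m(i\omega)\sqrt{f(\omega)}\,Z(d\omega)
-(\mu'-\mu)y(0)\int_0^te^{-\mu s}ds .
$$
The white noise $\tilde Z=(m/|m|)(i\omega)Z$ has the same law as $Z$. Let
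$\tilde w$ be defined by \eqref{spec} with $X+q$ and $\tilde Z$, so that its law
is $\Gamma_{X+q}$. On $[0,T]$ we have $Mw=\tilde w+J(b_1+b_2)$, where
\begin{align*}
b_1(t)&=-(\mu'-\mu)y(0)e^{-\mu t}1_{\{t>0\}},\\
b_2(t)&=\phi(t)\int_{|\omega|\leq e}e^{i\omega t}
\big(|m(i\omega)|-e^{q(\log|\omega|)/2}\big)\sqrt{f(\omega)}\,\tilde Z(d\omega),
\end{align*}
and $\phi$ is a smooth compactly supported function equal to one on $[0,T]$. The
difference in parentheses is at most $C\delta$ in absolute value. So the Fourier
transforms satisfy
\begin{align*}
\bE\big(|\hat b_1(\omega')|^2\,|\,X\big)
&\leq\frac{C\delta^2\mu^2}{\mu^2+\omega'^2}
\int\frac{f(\omega)\,d\omega}{\mu^2+\omega^2},\\
\bE\big(|\hat b_2(\omega')|^2\,|\,X\big)
&\leq\frac{C\delta^2}{1+\omega'^2}\int\frac{f(\omega)\,d\omega}{1+\omega^2}.
\end{align*}
By \eqref{spec} and the boundedness of $q$, the squared norm of $Jb$ in the
Cameron--Martin space of $\Gamma_{X+q}$ is at most $C\int|\hat b|^2/f$ for every
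real $b\in L_2(\bR)$. Lemma \ref{lmA2} now gives
\begin{equation}
\label{cond}
\hh^2(M\Gamma_X,\Gamma_{X+q})\leq C\delta^2\big(I_X(\mu)+I_X(1)\big),
\end{equation}
where
$$
I_X(\mu)=\mu^2\iint\frac{f(\omega)}{f(\omega')}\,
\frac{d\omega\,d\omega'}{(\mu^2+\omega^2)(\mu^2+\omega'^2)} .
$$
By \eqref{Xmom},
$\bE(f(\omega)/f(\omega'))\leq C(|\omega/\omega'|^p+|\omega'/\omega|^p)$. Since
$p<1$, scaling shows that $\sup_\mu\bE I_X(\mu)<\infty$. Both Hellinger bounds
follow from \eqref{cond}, convexity, and the triangle inequality.

To prove equivalence, fix $X$ and divide the interval between $\mu$ and $\mu'$
into short pieces. Under this subdivision the operators $M$ multiply and the
functions $q$ add. The quantity $I_X(\mu)$ stays bounded when $\mu$ ranges over a
compact subset of $(0,\infty)$ and $X$ is changed by uniformly bounded functions.
So, for short enough pieces, the right-hand side of \eqref{cond} is less than one
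at each step. Gaussian measures that are not singular are equivalent
\cite[Section 2.7]{Bog}, and hence $M\Gamma_X\sim\Gamma_{X+q}$. Averaging over
$X$ gives $M\Pi^{(i)}\sim\Pi^{(i)}$.

The last statement follows from \eqref{reduce} and Kakutani's theorem, because
$|\log(\mu_j(\theta')/\mu_j(\theta))|\leq A|\theta'-\theta||x_j|$.
\end{proof}

\begin{remark}
The effect is not caused by the lack of ergodicity of \eqref{spec}. Take $H=1/2$,
and let the increments of $w$ between successive points $t_k$ of a Poisson
process be those of independent copies of the process with law $\Pi^{(2)}$. Then
$w$ has the covariance of Brownian motion and stationary, exponentially mixing
increments. Given the points, apply the above decomposition on each interval.
The only new term is $(\mu'-\mu)z(t_k)e^{-\mu(t-t_k)}$ in $b_1$, where
$z=(I+\mu J)^{-1}w$. The variable $z(t_k)$ has second moment at most $1/(2\mu)$
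and is independent of the next copy of $X$, so the new term contributes at most
$C\delta^2$. The number of points in $[0,T]$ has finite mean, and the second
Hellinger bound of Theorem \ref{th:fbm} holds for this noise too. In particular,
no consistent estimator exists if $\sum x_j^2\log(2+\lambda_j)<\infty$.
\end{remark}

The second construction shows that \eqref{hlower} is sharp. Put
$r_k=2^k\lambda_1/A$.

\begin{lemma}
\label{lm:flat}
Let $a_k>0$ and $\sum_{k\geq0}a_k2^{-k}<\infty$. There is a noise $\Pi_a$,
concentrated on continuous functions vanishing at zero, such that, for all
$\mu,\mu'\geq r_0$, we have $R_{\mu,\mu'}\Pi_a\sim\Pi_a$ and
$$
\hh^2(R_{\mu,\mu'}\Pi_a,\Pi_a)\leq C\log^2(\mu'/\mu)\sum_k{}^{'}a_k^{-2}.
$$
The sum is over those $k$ for which $[r_k,2r_k]$ meets the interval between $\mu$
and $\mu'$.
\end{lemma}

\begin{proof}
For $\RE s>0$ and $k,n\geq0$ put
$$
z_k=\frac{2r_k}{s+2r_k},\qquad g_{k,n}(s)=(1-z_k)z_k^n .
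$$
We have $|z_k|\leq1$, and $|1-z_k|^2\leq\RE(1-z_k)$ because
$\RE(1-z_k)^{-1}\geq1$. Since $|g_{k,n}-g_{k,0}|\leq n|1-z_k|^2$,
\begin{equation}
\label{gkn}
|g_{k,n}|\leq\min(1,|s|/r_k),\qquad|\RE g_{k,n}|\leq(n+1)\RE g_{k,0}.
\end{equation}

Let $\xi_{k,n}$ be independent random variables. With probability $2^{-k-n}$,
$\xi_{k,n}$ is standard normal; otherwise it has density $\cos^2(\pi x/2)$ on
$[-1,1]$. The density of $\xi_{k,n}$ is positive, and its Fisher information is
at most $\pi^2$ by convexity. A shift by $t$ therefore moves its law by at most
$\pi|t|/2$ in the Hellinger distance. Define
$$
G(s)=\exp\sum_{k\geq0}a_k\Big(\sum_{n\geq0}(2/3)^n\xi_{k,n}g_{k,n}(s)
-9g_{k,0}(s)\Big).
$$
With probability one, $|\xi_{k,n}|\leq1$ with finitely many exceptions. By the
first inequality in \eqref{gkn}, the series converges locally uniformly and its
sum is $o(s)$ as $s\to+\infty$. By the second, and because
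$\sum(n+1)(2/3)^n=9$, the function $G$ is bounded in the half-plane.

By the Paley--Wiener theorem, $G(s)/(1+s)^2$ is the Laplace transform of a real
function $v$ on $[0,\infty)$. The transform is integrable on vertical lines, so
$v$ is continuous and $v(0)=0$. It is not $O(e^{-sT})$, so $v$ does not vanish on
$[0,T]$. Let $\Pi_a$ be the law of $v$.

The logarithm of the symbol of $R_{\mu,\mu'}$ equals
$$
-\int_\mu^{\mu'}\frac{s}{s+y}\,\frac{dy}{y},\qquad\text{and}\qquad
\frac{s}{s+y}=\sum_{n\geq0}\Big(1-\frac{y}{2r_k}\Big)^ng_{k,n}(s)
$$
for $y\in[r_k,2r_k]$. Thus $R_{\mu,\mu'}v$ is obtained from $v$ by adding
non-random numbers $t_{k,n}$ to the $\xi_{k,n}$. These numbers vanish unless $k$
is one of the indices in the statement, and
$|t_{k,n}|\leq(3/4)^na_k^{-1}|\log(\mu'/\mu)|$. Subadditivity of $\hh^2$ and
Kakutani's theorem complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
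Let $\theta\neq\theta'$ and $\kappa_j=\mu_j(\theta')/\mu_j(\theta)$. Then
$\kappa_j=\Phi(x_j)$, where
$$
\Phi(x)=\frac{1+(\theta'-\theta_*)x}{1+(\theta-\theta_*)x}.
$$
By \eqref{parab}, $\Phi$ is bi-Lipschitz on the closure of $\{x_j\}$, and
$\Phi(x)=1$ only for $x=0$. Suppose that $\bP_{\theta,\Pi}$ and
$\bP_{\theta',\Pi'}$ are not singular. By \eqref{reduce} and Theorem
\ref{th:sing}, there is $c$ such that $\sum(x_j-c)^2<\infty$ and
$\Pi'=\Phi(c)\Pi$, and either $c=0$ or \eqref{twothirds} holds. If $\Pi'=\Pi$,
then $c=0$. This proves identifiability in all the cases claimed.

If $\sum x_j^2<\infty$, Theorem \ref{th:fbm} provides the required noise. This
completes part (a) and the case $c=0$ of part (b).

Finally, let $\sum(x_j-c)^2<\infty$ and let \eqref{twothirds} hold. Put
$n_k=n(2Ar_k)$ and $a_k=(2^kn_k)^{1/3}$. By \eqref{dyadic},
$$
\sum_ka_k2^{-k}=\sum_kn_ka_k^{-2}=\sum_kn_k^{1/3}2^{-2k/3}<\infty .
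$$
Let $\Pi$ be the law of $w=e^\zeta v$, where $v$ has law $\Pi_a$ and $\zeta$ is an
independent standard normal variable. Put
$\sigma=\sigma(\theta)=1+(\theta-\theta_*)c\in[1/A,A]$ and $\mu_j=\mu_j(\theta)$.
Then
$$
\sigma M_{\mu_j,\lambda_j}=e^{t_j}R_{\mu_j,\lambda_j},\qquad
|t_j|=|\log(\sigma\lambda_j/\mu_j)|\leq C|x_j-c| .
$$
The factor $e^{t_j}$ shifts $\zeta$ by $t_j$. Each $[r_k,2r_k]$ meets the interval
between $\mu_j$ and $\lambda_j$ for at most $n_k$ values of $j$. By Lemma
\ref{lm:flat}, the measures $\sigma M_{\mu_j,\lambda_j}\Pi$ are equivalent to
$\Pi$, and
$$
\sum_j\hh^2(\sigma M_{\mu_j,\lambda_j}\Pi,\Pi)
\leq C\sum_j(x_j-c)^2+C\sum_kn_ka_k^{-2}<\infty .
$$
Hence $\bP_{\theta,\sigma(\theta)\Pi}\sim\bP_{\theta_*,\Pi}$ for every $\theta$.
\end{proof}

\section{The Estimator and its Properties}
\label{sec:est}

Suppose that $u_1,\dots,u_N$ are observed, the noise is unknown, and the true
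value $\theta_0$ is an interior point of $\Theta$. Introduce the notations
$$
\langle g,g'\rangle=\int_0^Te^{-2t}g(t)g'(t)\,dt,\qquad
|w|_*=\langle Jw,Jw\rangle^{1/2},
$$
$$
Y_j(\theta)=\log|u_j+\mu_j(\theta)Ju_j|_*
=\log|M_{\mu_j(\theta_0),\mu_j(\theta)}w_j|_* .
$$
The variables $Y_j(\theta_0)$ are independent copies of $Y=\log|w|_*$. For other
values of $\theta$ they have a trend in $j$, and we estimate $\theta_0$ by
removing the trend. Let $\psi$ be a function with $\psi'>0$, with $\psi'$ and
$\psi''$ bounded, and with $\bE\psi^2(Y)<\infty$. The choice $\psi=\arctan$ is
admissible for every noise. Given weights $c_j=c_{j,N}$ with
$\sum_{j\leq N}c_j=0$, let $\widehat\theta_N$ be a measurable minimizer over
$\Theta$ of $|\Psi_N|$, where
\begin{equation}
\label{est}
\Psi_N(\theta)=\sum_{j=1}^Nc_j\,\psi\big(Y_j(\theta)\big).
\end{equation}
Since $e^{2Y_j(\theta)}$ is a quadratic polynomial in $\theta$, the estimator
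depends on three ordinary integrals of each Fourier coefficient.

In the norm $|\cdot|_*$, too, $K_\mu$ is a contraction and converges strongly to
the identity. By \eqref{M},
\begin{equation}
\label{Lip}
|Y_j(\theta)-Y_j(\theta')|\leq C|x_j||\theta-\theta'| .
\end{equation}
Put $\bar x_N=N^{-1}\sum_{j\leq N}x_j$ and $V_N=\sum_{j\leq N}(x_j-\bar x_N)^2$.
The sharp form of the result uses the condition
\begin{equation}
\label{reg}
\liminf_{N\to\infty}V_N\Big/\sum_{j\leq N}x_j^2>0 .
\end{equation}
It holds if $j^ax_j$ has a finite non-zero limit for some $a\in(0,1/2]$; the ratio
then tends to $a^2/(1-a)^2$. For differential operators, $a=(2m-m_1)/d$.

\begin{theorem}
\label{th:est}
Assume that $x_j\to0$ and $\sum x_j^2=\infty$.
\begin{enumerate}
\item There are weights, depending only on the $x_j$, for which
$\widehat\theta_N\to\theta_0$ in probability for every noise.
\item If \eqref{reg} holds and $c_j=x_j-\bar x_N$, then, for every noise,
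$$
\sqrt{V_N}\,(\widehat\theta_N-\theta_0)\to
\mathcal{N}\Big(0,\frac{\Var\psi(Y)}{(\bE\psi'(Y))^2}\Big)
\quad\text{in distribution.}
$$
\item If \eqref{reg} holds, then for every $\tau>0$ there is a noise $\Pi$ with
$\Var Y=\tau^2$ such that, for all estimators $T_N$ based on $u_1,\dots,u_N$,
$$
\lim_{b\to\infty}\liminf_{N\to\infty}
\sup_{\substack{|\theta-\theta_0|\leq b/\sqrt{V_N}\\ \sigma>0}}
\bE_{\theta,\sigma\Pi}\,L\big(\sqrt{V_N}\,|T_N-\theta|\big)\geq\bE L(\tau|\zeta|).
$$
Here $\zeta$ is standard normal and $L$ is any bounded, continuous,
non-decreasing function.
\end{enumerate}
\end{theorem}

With $\psi(y)=y$, the estimator does not depend on $\sigma$ and its asymptotic
variance is $\Var Y$. It therefore attains the lower bound in (3).

\begin{proof}
Put $D_N=\sum c_jx_j$, and suppose that the weights are uniformly bounded and
\begin{equation}
\label{weights}
D_N\to\infty,\qquad C^{-1}D_N\leq\sum c_j^2\leq CD_N,\qquad
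\sum|c_jx_j|\leq CD_N .
\end{equation}
Let $\eta_j=|K_{\mu_j(\theta_0)}w_j-w_j|_*/|w_j|_*$. Then $\eta_j\leq2$, and
$\bE\eta_j^2\to0$ by dominated convergence, uniformly in $\theta_0$. By \eqref{M}
when $x_j$ is small, and by \eqref{Lip} otherwise,
\begin{equation}
\label{lin}
Y_j(\theta)-Y_j(\theta_0)=(\theta-\theta_0)x_j\big(1+O(\eta_j+|x_j|)\big)
\end{equation}
with a non-random constant, uniformly in $\theta$. Hence
$$
\Psi_N(\theta)=\Psi_N(\theta_0)+(\theta-\theta_0)
\sum c_jx_j\big(\psi'(Y_j(\theta_0))+O(\eta_j+|x_j|)\big).
$$
By \eqref{weights}, $\sum c_jx_j\psi'(Y_j(\theta_0))$ has mean $D_N\bE\psi'(Y)$
and variance $O(D_N)$, and $\sum|c_jx_j|\,\bE(\eta_j+|x_j|)=o(D_N)$. So, uniformly
in $\theta$,
$$
\Psi_N(\theta)=\Psi_N(\theta_0)+(\theta-\theta_0)D_N\big(\bE\psi'(Y)+o_P(1)\big).
$$
The weights sum to zero, so $\Psi_N(\theta_0)/(\sum c_j^2)^{1/2}$ converges to
$\mathcal{N}(0,\Var\psi(Y))$ by Lindeberg's theorem. With probability tending to
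one, the continuous function $\Psi_N$ thus has a zero, and then
$$
\widehat\theta_N-\theta_0
=-\frac{\Psi_N(\theta_0)}{D_N(\bE\psi'(Y)+o_P(1))} .
$$
The argument is locally uniform in $\theta_0$.

Under \eqref{reg}, the weights $c_j=x_j-\bar x_N$ satisfy \eqref{weights} with
$D_N=\sum c_j^2=V_N$. This proves (2). For (1), take $c_j=x_j$ for $j\leq n$ and
$c_j=-(N-n)^{-1}\sum_{i\leq n}x_i$ for $n<j\leq N$. For fixed $n$, the
contribution of the second group to each sum in \eqref{weights} tends to zero as
$N\to\infty$. So \eqref{weights} holds if $n=n(N)\to\infty$ slowly enough.

For (3), let $v$ be the process from Lemma \ref{lm:flat} with $a_k=2^{k/2}$, and
let $w=e^{\tau\zeta}v/|v|_*$ with $\zeta$ independent of $v$. Observing $u_j$ is
the same as observing the logarithm of the norm and the direction of
$u_j+\mu_j(\theta_0)Ju_j$. Under $\bP_{\theta,\sigma\Pi}$ this pair is
distributed as
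$$
\Big(\log\sigma+\tau\zeta+\log\frac{|Mv|_*}{|v|_*},\ \ \frac{Rv}{|Rv|_*}\Big),
$$
where $M$ and $R$ have indices $\mu_j(\theta),\mu_j(\theta_0)$. First replace
$\log(|Mv|_*/|v|_*)$ by $(\theta_0-\theta)x_j$. Given $v$, this is a shift of a
normal variable, whose size is controlled by \eqref{lin}. The two components are
now independent, and we replace $Rv$ by $v$ using Lemma \ref{lm:flat}. The squared
Hellinger distance between the original and the resulting laws is at most
$\epsilon_j(\theta-\theta_0)^2x_j^2$, where $\epsilon_j\to0$ does not depend on
$\theta$ or $\sigma$. By \eqref{reg}, the sum over $j\leq N$ tends to zero when
$|\theta-\theta_0|\leq b/\sqrt{V_N}$.

Up to $o(1)$ in total variation, we therefore observe the linear regression
$$
\log\sigma-(\theta-\theta_0)x_j+\tau\zeta_j,\qquad j\leq N,
$$
with independent standard normal errors, together with independent variables whose
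law is fixed. Restrict to $\log\sigma=(\theta-\theta_0)\bar x_N$. The model then
has a sufficient statistic with law $\mathcal{N}(t,\tau^2)$, where
$t=\sqrt{V_N}(\theta-\theta_0)\in[-b,b]$. The minimax risk in this problem tends
to $\bE L(\tau|\zeta|)$ as $b\to\infty$; see \cite[Section II.12]{IKh}.
\end{proof}

Let us now consider a parameter in front of the leading operator. The numbers
$x_j$ are then all equal, and the estimator has to detect a delay of order
$1/\nu_j$ in the response of the $j$th coefficient.

\begin{theorem}
\label{th:diff}
Let $\mathcal{A}_0=0$, $\Theta\subset(0,\infty)$, and $\sum\nu_j^{-2}=\infty$. In
\eqref{est} take $\psi=\arctan$ and $c_j=\nu_j^{-1}-N^{-1}\sum_{i\leq N}\nu_i^{-1}$.
Then $U_N=\sum_{j\leq N}c_j^2\to\infty$ and, for every noise, the sequence
$\sqrt{U_N}(\widehat\theta_N-\theta_0)$ is bounded in probability.
\end{theorem}

\begin{proof}
Since $\nu_j\to\infty$, we have $\liminf U_N\geq\sum_{j\leq n}\nu_j^{-2}$ for
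every $n$, and so $U_N\to\infty$. Fix $w\neq0$ and put
$$
\kappa=\theta/\theta_0,\qquad g=JM_{\mu,\kappa\mu}w,\qquad y=K_\mu K_{\kappa\mu}g .
$$
Then $y(0)=\dot y(0)=0$, and comparison of the symbols gives
$$
\frac{\partial g}{\partial\mu}=\frac{\kappa-1}{\kappa\mu^2}\,\dot y,\qquad
g=y+\frac{\kappa+1}{\kappa\mu}\,\dot y+\frac{\ddot y}{\kappa\mu^2}.
$$
Integration by parts shows that $\langle z,\dot z\rangle\geq\langle z,z\rangle$
when $z(0)=0$. Applying this to $y$ and $\dot y$, we get
$\langle g,\dot y\rangle\geq\langle y,y\rangle$. With
$l=\frac12\log\langle g,g\rangle$ and $\kappa\neq1$, it follows that
$$
\frac{\mu^2}{\kappa-1}\,\frac{\partial\psi(l)}{\partial\mu}
\geq\frac{\psi'(l)}{\kappa}\,\frac{\langle y,y\rangle}{\langle g,g\rangle}.
$$
The right-hand side is positive and continuous in
$(\mu,\theta)\in[\theta_0\nu_1,\infty]\times\Theta$, because $g$ and $y$ tend to
$\kappa Jw$ as $\mu\to\infty$. So it has a positive lower bound that depends only
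on $w$. Integrate in $\mu$ and then in $w$. For some $\beta>0$, all
$\theta\neq\theta_0$, and all $i<j$,
$$
\frac{\bE\psi(Y_j(\theta))-\bE\psi(Y_i(\theta))}{\theta-\theta_0}
\geq\beta(c_i-c_j)\geq0 .
$$
The identity $\sum_jc_je_j=N^{-1}\sum_{i<j}(c_i-c_j)(e_i-e_j)$, valid for all
numbers $e_j$, now gives $|\bE\Psi_N(\theta)|\geq\beta|\theta-\theta_0|U_N$.

On the other hand, $\bE\Psi_N(\theta_0)=0$, and by independence and \eqref{Lip},
$$
\bE\sup_\theta|\Psi_N-\bE\Psi_N|^2
\leq C\Var\Psi_N(\theta_0)+C\int_\Theta\Var\Psi_N'(\theta)\,d\theta\leq CU_N .
$$
Since $|\Psi_N(\widehat\theta_N)|\leq|\Psi_N(\theta_0)|$, we conclude that
$\beta|\widehat\theta_N-\theta_0|U_N=O_P(\sqrt{U_N})$.
\end{proof}

Theorems \ref{th:est} and \ref{th:diff} give an estimator in every dimension in
which the parameter of either heat equation from Section 2 is identifiable under
unknown noise. In the remaining cases of Theorem \ref{main}(b) we have proved
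only the singularity of the measures. In particular, it is an open question
whether one estimator of the leading coefficient can be consistent for all noises
when \eqref{HS} holds and \eqref{twothirds} does not.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

Here we prove the two auxiliary results used in Theorems \ref{th:sing} and
\ref{th:fbm}. In the first, the existence of the limit is a form of the classical
Ahlfors--Heins theorem; what we need in addition is bounded variation.

\begin{lemma}
\label{lmA1}
Let $w\in L_1(0,T)$, $w\neq0$, and
$\ell(s)=s^{-1}\log|\int_0^Te^{-st}w(t)dt|$. For almost every $b\in[1,2]$,
$$
\sum_{k\geq0}|\ell(2^{k+1}b)-\ell(2^kb)|<\infty,\qquad
\lim_{k\to\infty}\ell(2^kb)>-T .
$$
\end{lemma}

\begin{proof}
We can assume $\|w\|=1$. The function $F=F_w$ is entire, non-zero, and bounded by
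one in the right half-plane. By the canonical factorization
\cite[Chapter II]{Garnett}, for $\RE s>0$,
\begin{equation}
\label{fact}
-\log|F(s)|=t_0\RE s+\int_{\bR}\frac{\RE s}{|s-iy|^2}\,\varrho(dy)
+\sum_z\log\Big|\frac{s+\bar z}{s-z}\Big| .
\end{equation}
Here $t_0\geq0$, $\varrho$ is a positive measure with
$\int(1+y^2)^{-1}\varrho(dy)<\infty$, and $z$ runs over the zeros of $F$ in the
open half-plane. Only finitely many zeros lie in the unit disk, so the Blaschke
condition reads $\sum\RE z/|z|^2<\infty$.

All terms in \eqref{fact} are non-negative. If $t_0\geq T$, then $e^{Ts}F(s)$ is
bounded in the right half-plane. It is also bounded in the left half-plane and
tends to zero as $s\to-\infty$, so it vanishes by Liouville's theorem. Hence
$t_0<T$.

For real $s>0$,
$$
-\ell(s)=t_0+\int\frac{\varrho(dy)}{s^2+y^2}+\sum_z\beta_z(s),\qquad
\beta_z(s)=\frac1s\log\Big|\frac{s+\bar z}{s-z}\Big| .
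$$
The integral decreases to zero as $s\to\infty$. We claim that
\begin{equation}
\label{blaschke}
\int_0^\infty|\beta_z(2s)-\beta_z(s)|\,\frac{ds}{s}\leq C\,\frac{\RE z}{|z|^2}.
\end{equation}
By scaling, we can take $z=e^{i\alpha}$, $|\alpha|<\pi/2$. For $s<1$,
$$
\beta_z(s)=2\sum_{n\ \mathrm{odd}}\frac{\cos n\alpha}{n}\,s^{n-1}.
$$
Since $|\cos n\alpha|\leq n\cos\alpha$ for odd $n$, we have
$|\beta_z(s)-2\cos\alpha|\leq Cs^2\cos\alpha$ for $s\leq1/2$. This takes care of
the integral over $(0,1/4)$. Next,
$$
0\leq\beta_z(s)=\frac1{2s}\log\Big(1+\frac{4s\cos\alpha}{1+s^2-2s\cos\alpha}\Big).
$$
If $\cos\alpha\leq1/2$, this is at most $4\cos\alpha/(1+s^2)$. Otherwise it is at
most $\beta_1(s)\leq2\beta_1(s)\cos\alpha$. In both cases
$\int_{1/4}^\infty\beta_z(s)\,ds/s\leq C\cos\alpha$, and \eqref{blaschke} follows.

Summing \eqref{blaschke} over the zeros, we find that, for almost every
$b\in[1,2]$,
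$$
\sum_{k\geq0}\sum_z|\beta_z(2^{k+1}b)-\beta_z(2^kb)|<\infty .
$$
This proves the first statement. Each $\beta_z$ vanishes at infinity, so
$\sum_z\beta_z(2^kb)$ is bounded by the tail of this series. Therefore
$\ell(2^kb)\to-t_0>-T$.
\end{proof}

\begin{lemma}
\label{lmA2}
Let $(V,\xi)$ be a centered, jointly Gaussian pair of random elements of a
separable Banach space, and suppose that $\xi$ takes values in the
Cameron--Martin space $\mathcal{H}$ of $V$. Then the squared Hellinger distance
between the laws of $V+\xi$ and $V$ is at most $C\,\bE\|\xi\|_{\mathcal H}^2$,
with an absolute constant $C$.
\end{lemma}

\begin{proof}
We can assume that $\varepsilon^2=\bE\|\xi\|_{\mathcal H}^2\leq1/100$. Expand
$V=\sum\zeta_i\phi_i$ and $\xi=\sum\xi_i\phi_i$ in an orthonormal basis of
$\mathcal H$; the $\zeta_i$ are independent and standard normal. The covariance
matrix of the sequence $(\zeta_i+\xi_i)$ is $I+D$, where
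$$
D=Q+Q^*+S,\qquad Q_{ik}=\bE\xi_i\zeta_k,\qquad S_{ik}=\bE\xi_i\xi_k .
$$
The Hilbert--Schmidt norm of $Q$ is at most $\varepsilon$ by Bessel's inequality,
and that of $S$ is at most $\operatorname{tr}S=\varepsilon^2$. So the eigenvalues
$\alpha_i$ of $D$ satisfy $\sum\alpha_i^2\leq9\varepsilon^2<1/10$. The squared
Hellinger distance between the laws of the sequences $(\zeta_i+\xi_i)$ and
$(\zeta_i)$ equals
$$
2-2\prod_i\frac{(1+\alpha_i)^{1/4}}{(1+\alpha_i/2)^{1/2}}
\leq C\sum_i\alpha_i^2\leq C\varepsilon^2 .
$$
The elements $V+\xi$ and $V$ are the images of these sequences under the same
measurable map, and the lemma is proved.
\end{proof}

\end{document}
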